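# Mini-Batch Noise Erodes Sharp Valleys and Selects a Nearly Flattest One in Hard-Routed Kernel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is observed to hop among valleys of the loss and then settle in one that is flat and generalizes well. We prove such a selection law, with an optimal constant, in networks with arbitrarily many stable valleys of zero loss. The networks consist of kernel experts that can each fit the data, and the largest of their slowly varying, input-independent gates decides which expert is used. Training is plain constant-step SGD on the square loss. Sharpness is measured in a rescaling-invariant way, which here gives the squared norm of the interpolant. Take unit-norm features, single-sample batches, tied initial gates and learning rate $\Delta\in(1,2)$. Then SGD almost surely abandons every valley whose sharpness exceeds the minimum by more than a factor $\Delta^2/[4(\Delta-1)]$, up to an error that vanishes with the gate sensitivity. The factor does not depend on the data or on the number of valleys, and it tends to one as $\Delta\to2$. It cannot be improved, and no finite factor holds for $\Delta\le1$. The selected solution obeys nearly the same test-error bound as the flattest valley, whereas full-batch descent can stay in a valley that only memorizes. We also treat larger batches with well-conditioned Gram matrices, and deep experts in the lazy limit.

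## I. Introduction

A large network can fit its training data in many ways, and the optimizer decides which fit is returned. Flat solutions tend to generalize better, and small batches tend to find them [1,2]. A theory of this effect should say how good the selected valley is compared with the best one available, and how this depends on the noise.

Yang, Zhang, Ouyang, Tang and Tu [3] studied when the choice is made. In their experiments SGD moves between valleys early in training and commits to one at a finite freezing time. A larger ratio $\eta/B$ of learning rate to batch size postpones the commitment and gives flatter endpoints. They argue that this happens even when every valley is stable. Their analysis treats two valleys in two dimensions, using a diffusion approximation, Kramers rates and a freezing ansatz. It does not give a guarantee for SGD itself, for many valleys, or for the test error.

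Existing rigorous results answer other questions. Stability arguments exclude minima that are too sharp for the step size, but they do not rank the stable ones [4,5]. Large-deviation theory ranks basins on time scales exponential in $1/\eta$ [6]. Annealing selects among minimizers by means of an imposed schedule [7,8]. In particular, Ozgul et al. [8] reach the lowest loss in polynomial time on a class of block-separable objectives with additive Gaussian noise. Label noise moves SGD toward flatter points along one manifold of minima [9], and with anisotropic label noise SGD can even prefer sharp points [10].

The closest mechanism is the breaking of balance laws. Gradient flow conserves the difference between the squared norms of adjacent layers [11], while finite steps and noise change it [12,13]. In diagonal linear networks, Pesme et al. [14] and Even et al. [15] showed that the accumulated squared gradient alters the implicit bias within a connected set of interpolators. We use the same quantity to compare different valleys.

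In this paper, we prove that hopping performs nearly optimal model selection in a hard-routed network with kernel experts and slow, input-independent gates. At a noise level between one half of the stability limit and the limit itself, mini-batch noise lowers the gate of the occupied valley in proportion to its scale-invariant sharpness. SGD leaves when that gate falls below another one, and it ends in the valley whose gate stays highest. The argument concerns the discrete iteration, with no injected noise and no schedule. To our knowledge it is the first guarantee that compares the valley chosen by plain SGD with the flattest of arbitrarily many stable valleys.

## II. Results

### A. A routed network has many stable valleys

Fix training data $(x_\mu,y_\mu)_{\mu\le n}$ with $y\ne0$, and feature maps $\phi_1,\dots,\phi_K$. Expert $i$ has weights $w_i$ and a gate $a_i=1+\sqrt\varepsilon\,u_i$. The network uses the expert with the largest gate:

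$$
f_\theta(x)=a_I\langle w_I,\phi_I(x)\rangle,\qquad I=\operatorname*{arg\,max}_i a_i . \tag{1}
$$

Ties go to the smallest index. This is top-1 routing [16] with a single routing decision. A small sensitivity $\varepsilon>0$ is equivalent to a small learning rate for the router. *Valley $i$* is the region where $I=i$, and the loss may jump between valleys.

All parameters $\theta=(u_i,w_i)_{i\le K}$ follow

$$
\theta_{t+1}=\theta_t-\eta\nabla\mathcal L_t(\theta_t),\qquad
\mathcal L_t=\frac1{2B}\sum_{\mu\in\mathcal B_t}\big(f_\theta(x_\mu)-y_\mu\big)^2 . \tag{2}
$$

The batches $\mathcal B_t$ are independent, uniformly random sets of $B$ samples. The gradient is taken at fixed $I$, so it is the true gradient away from ties. We describe the gates by the *scores* $z_i=(a_i^2-1)/\varepsilon$. Gates will stay positive, so the largest score marks the active expert. Initially $w_i=0$ and $z_i=b_i$. The gates are *tied* if all $b_i=0$.

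We make two assumptions.

**(A1)** Every expert can fit the data. We write $v_i$ for the minimum-norm solution of $\langle v,\phi_i(x_\mu)\rangle=y_\mu$, $\mu\le n$, and set $C_i=\|v_i\|^2$.

**(A2)** For every expert and every batch, the $B\times B$ matrix $\frac\eta B\big[\langle\phi_i(x_\mu),\phi_i(x_\nu)\rangle\big]_{\mu,\nu\in\mathcal B}$ has its spectrum in $[\Delta_-,\Delta_+]$, where $0\le\Delta_-\le\Delta_+<2$.

The numbers $\Delta_\pm$ measure the noise level. For unit-norm features and $B=1$, both equal $\eta$ for any data. If distinct samples have unit-norm features with overlaps at most $\gamma$ in absolute value, the spectrum lies between $(\eta/B)[1-(B-1)\gamma]$ and $(\eta/B)[1+(B-1)\gamma]$.

Let $\mathbf H_i=\frac1n\sum_\mu\phi_i(x_\mu)\phi_i(x_\mu)^{\mathsf T}$, and let $\lambda_i$ be its smallest nonzero eigenvalue. Set $C_{\min}=\min_iC_i$, and fix $M\ge\max_i\max(C_i,|b_i|)$.

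Raw curvature can be changed by rescaling layers [17], so we measure it relative to the size of the weights [18,19]. Over the zero-loss points of valley $i$,

$$
\min\ \|w_i\|^2\operatorname{tr}\nabla^2_{w_i}\mathcal L=C_i\operatorname{tr}\mathbf H_i ,
$$

where $\mathcal L$ is the full training loss. For unit-norm features $\operatorname{tr}\mathbf H_i=1$. In general, (A2) makes the traces agree within a factor $\Delta_+/\Delta_-$. We therefore call $C_i$ the *sharpness* of valley $i$. It is also the complexity measure of Arora et al. [20]. It differs from the eigenvalue-based measure used in Ref. [3].

A valley is *recurrent* if it is used infinitely often. SGD *freezes* if only one valley is recurrent, and the freezing time $t_f$ is then the first step from which $I$ is constant.

### B. The valley with the highest floor wins

Only the active expert is updated. We may therefore give each expert its own independent sequence of batches, to be consumed whenever it is active. The active expert is determined by the past, so this construction has the same law as Eq. (2).

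Expert $i$ then follows its *solo run*, the trajectory it would have if it were always active, with pauses inserted. Let $z_i(k)$ be its score after $k$ solo steps. Define its *floor* by $m_i=\inf_k z_i(k)$, and put $m_*=\max_i m_i$.

**Lemma 1.** *Suppose the gates stay positive in all solo runs. Then the active expert always has score at least $m_*$, and every recurrent valley has $m_i=m_*$.*

*Proof.* The active score is at least the current score of each expert $j$, which is at least $m_j$. A recurrent valley is active at each of its solo scores in turn, so all of them are at least $m_*$. ∎

This is the bookkeeping of Weber's proof of the Gittins index theorem [21] and of Rubin's construction for reinforced walks [22]. It reduces the competition to one number for each valley.

### C. Noise erodes a valley in proportion to its sharpness

Consider one solo run and drop the index $i$. For $0\le s<2$ define

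$$
S_s(w)=\frac{\|w\|^2-s\langle w,v\rangle}{1-s/2}. \tag{3}
$$

**Lemma 2.** *Assume (A1) and (A2). There are $c_0,c_1>0$, depending only on $\Delta_+$, such that the following holds if $\varepsilon M\le c_0$. For every sequence of batches and at every step, the gate is positive and*

$$
S_{\Delta_+}(w)-c_1\varepsilon M^2\ \le\ z-b\ \le\ S_{\Delta_-}(w)+c_1\varepsilon M^2 . \tag{4}
$$

*For random batches,*

$$
\sum_k\mathbb E\|a_kw_k-v\|^2\le \frac{c_1M}{\eta\lambda}. \tag{5}
$$

*Almost surely $a_kw_k\to v$ and the score converges.*

The proof is in Appendix A1. Every solo run converges, so no valley is lost to instability.

Equation (4) comes from two balance laws. To leading order, $z-b$ equals $\|w\|^2$ minus the *heat* $\sum_k\|w_{k+1}-w_k\|^2$. It also equals $2\langle w,v\rangle$ minus a multiple of the accumulated batch loss. Assumption (A2) makes the heat proportional to that loss, and eliminating both leaves a function of the current weights.

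Two values of this function matter:

$$
\min_wS_{\Delta_+}(w)=-D_+C,\qquad S_{\Delta_-}(v)=-D_-C,
$$

$$
D_+=\frac{\Delta_+^2}{2(2-\Delta_+)},\qquad D_-=\frac{2(\Delta_--1)}{2-\Delta_-}. \tag{6}
$$

The score cannot fall by more than about $D_+C$, and it must fall by about $D_-C$ for the run to converge. When $\Delta_->1$, both are positive multiples of the sharpness.

### D. Hopping ends in a nearly flattest valley

**Theorem 1.** *Assume (A1) and (A2) with $1<\Delta_-\le\Delta_+<2$. There are $c_0,c>0$, depending only on $\Delta_\pm$, such that the following holds whenever $\varepsilon M\le c_0$. Put $e_*=c\,\varepsilon M^2$, $\kappa=D_+/D_-$, and*

$$
\Gamma_i=(D_-C_i-b_i)-\min_j\,(D_+C_j-b_j)-e_* .
$$

*(a) Selection. Almost surely the training loss tends to zero, and every recurrent valley $I$ satisfies $a_Iw_I\to v_I$ and $\Gamma_I\le0$. In particular,*

$$
C_I\ \le\ C^\star:=\kappa\,C_{\min}+\frac{\max_ib_i-\min_ib_i+e_*}{D_-}. \tag{7}
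$$

*(b) Speed. If $\Gamma_i>0$, the total number $N_i$ of steps spent in valley $i$ satisfies*

$$
\mathbb E N_i\le \frac{c\,M^2}{\eta\lambda_i\Gamma_i^2}.
$$

*(c) Freezing. SGD freezes almost surely if only one valley has $\Gamma_i\le0$. When $\Delta_-=\Delta_+$, it also freezes almost surely if the numbers $D_-C_i-b_i$ are pairwise more than $e_*$ apart.*

*(d) Delay. Suppose the gates are tied. Almost surely on the event of freezing, the loss-weighted freezing time $\tau_f=\eta\sum_{t<t_f}\mathcal L_t(\theta_t)$ satisfies*

$$
\frac{(K-1)(D_-C_{\min}-e_*)}{2\Delta_+}\ \le\ \tau_f\ \le\ \frac{\sum_i(C_i+e_*)}{2(2-\Delta_+)} .
$$

The proof is in Appendix A2. For $\Delta_\pm=\Delta$ the approximation factor is

$$
\boxed{\ \kappa(\Delta)=\frac{\Delta^2}{4(\Delta-1)}=1+\frac{(2-\Delta)^2}{4(\Delta-1)}\ } \tag{8}
$$

It equals $9/8$ at $\Delta=3/2$ and is below $1.003$ at $\Delta=1.9$, for any number of valleys.

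In the limit $\varepsilon\to0$, stronger noise has three effects. The factor $\kappa$ decreases to one. The influence of the initial gates in Eq. (7) decreases to zero. The time $\tau_f$ grows like $1/(2-\Delta)$ when $K\ge2$. The first and third effects correspond to the flatter endpoints and the delayed freezing reported in Ref. [3].

Part (b) contains no Arrhenius factor. A valley with $\Gamma_i$ comparable to $M$ is discarded within a constant multiple of its ordinary relaxation time $1/(\eta\lambda_i)$.

### E. The noise threshold and the constant are sharp

**Theorem 2.**

*(a) Full-batch descent stays where it starts. Assume (A1), let $B=n$, and suppose $\Lambda=\eta\lambda_{\max}(\mathbf H_1)<2$. Suppose that for all $j\neq1$,*

$$
b_1-b_j>\begin{cases}0,&\Lambda\le1,\\[2pt] \dfrac{\eta}{2-\Lambda}\,\dfrac{\|y\|^2}{n},&\Lambda>1.\end{cases}
$$

*Then for all sufficiently small $\varepsilon$, training never leaves valley 1.*

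*(b) Weak noise gives no guarantee. Let $B=1$ and $\eta=\Delta\le1$. For every $n$ there are $n$ samples and two experts with unit-norm features and $C_1=nC_2$ with the following property. For any $b_1>b_2$, the probability that SGD never leaves valley 1 tends to one as $\varepsilon\to0$.*

*(c) The factor (8) is optimal. Let $B=1$, $\eta=\Delta\in(1,2)$, $1<\kappa'<\kappa(\Delta)$ and $\delta>0$. There are data and two experts with unit-norm features and $C_1=\kappa'C_2$ with the following property. For tied gates and all sufficiently small $\varepsilon$, SGD freezes in valley 1 with probability at least $1-\delta$.*

The proof is in Appendix A4. The lead that traps full-batch descent does not depend on $C_1$. By Theorem 1, the lead needed to trap SGD grows linearly with $C_1$.

### F. The selected valley generalizes

Let the samples be independent draws from a fixed distribution, and let the feature maps be chosen in advance. Define $\operatorname{Err}(f)=\mathbb E\min(1,|f(x)-y|)$. For labels $\pm1$ this bounds the classification error.

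**Theorem 3.** *Let the features have unit norm. With probability at least $1-\delta$ over the sample, whenever the hypotheses of Theorem 1 hold, the limiting predictor $f_I$ of every recurrent valley almost surely satisfies*

$$
\operatorname{Err}(f_I)\le2\sqrt{\frac{C^\star+1}{n}}+\sqrt{\frac{\ln(Kn/\delta)}{2n}} . \tag{9}
$$

The proof is in Appendix A5. If one unknown expert generates the labels with weights $v^\circ$, then $C_{\min}\le\|v^\circ\|^2$. SGD thus nearly attains the bound available to someone who knows that expert. It uses no validation set and no penalty term.

For an example, let $x$ be uniform on $\{\pm1\}^d$. Index the experts by the $k$-element subsets $A$ of coordinates, and take

$$
\phi_A(x)=\tfrac1{\sqrt2}\big(\chi_A(x),\ \mathbf e_x\big),\qquad \chi_A(x)=\prod_{l\in A}x_l ,
$$

where the vectors $\mathbf e_x$ are orthonormal. Let $y=\chi_{A^*}(x)$. Every expert can memorize the data with $C_A\le2n$, while $C_{A^*}\le2$. Give one wrong expert the initial score $1$ and all others the score $0$. Take $\eta=3/2$, $M=2n$, and a sufficiently small $\varepsilon\le c_0/M^2$.

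With $B=1$, the number $C^\star$ is bounded by an absolute constant, so

$$
\operatorname{Err}=O\Big(\sqrt{\big(k\ln d+\ln(n/\delta)\big)/n}\Big).
$$

With $B=n\ge3$ and distinct training inputs, $\Lambda=\frac32\cdot\frac{n+1}{2n}\le1$, so training stays with the wrong expert. On unseen inputs its prediction is a multiple of the wrong parity, and $\operatorname{Err}\ge\frac12-n2^{-d}$. The two runs differ only in batch size, and both reach zero training loss.

### G. The law extends to deep experts in the lazy limit

Let $F_i(w;x)$ be a network of any architecture that is twice continuously differentiable near an initial point $w_i^\circ$ at each training input. In Eq. (1), replace the linear expert by the lazily scaled network [23]

$$
g_i(w;x)=\alpha\big[F_i(w_i^\circ+w/\alpha;x)-F_i(w_i^\circ;x)\big].
$$

Put $\phi_i(x)=\nabla_wF_i(w_i^\circ;x)$, and let $\mathbf G_i$ be the $n\times n$ Gram matrix of these tangent features.

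**Theorem 4.** *Suppose each $\mathbf G_i$ is invertible, so that $C_i=y^{\mathsf T}\mathbf G_i^{-1}y$, and suppose (A2) holds with $\Delta_->1$. Fix the data and the initial scores. As $\varepsilon\to0$ and $\alpha\to\infty$, with probability tending to one, the training loss tends to zero and every recurrent valley satisfies Eq. (7) with $e_*=0$. For Lebesgue-almost every vector of initial scores, the probability of freezing also tends to one.*

The proof is in Appendix A3.

## III. Discussion

The picture proposed in Ref. [3] has four parts. SGD hops among stable valleys, the hopping ends, stronger noise delays the end, and the outcome is flatter and generalizes better. Theorems 1 and 3 give a precise form of each part in one class of networks.

The hopping here is not thermally activated. Equation (4) holds for every order of the batches, and randomness enters only through convergence. What matters is that a mini-batch gradient has a large squared norm relative to the loss it removes. Its effect on the gate accumulates, so SGD does not have to wait for a rare fluctuation. This is why the selection is almost sure and why the time bound is polynomial.

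The results have definite limits. The router does not depend on the input, the gates move slowly, the experts are linear or lazy, and the loss is quadratic. We do not prove selection for the ordinary multilayer networks studied in Ref. [3].

Part of the argument does survive feature learning. Lemma 1 holds for arbitrary experts with separate parameters. For any differentiable loss and any trainable layers beneath a linear readout $w$, the rescaling symmetry between $a$ and $w$ gives exactly

$$
z-b=\|w\|^2-Q,\qquad Q=\sum_k\big(\|w_{k+1}-w_k\|^2-|u_{k+1}-u_k|^2\big).
$$

Suppose the solo runs keep positive gates and $\|w\|\le w_{\max}$. Then a recurrent valley minimizes $\sup Q-b$ to within $w_{\max}^2$. Relating this heat to generalization when the features evolve remains open.

## Appendix A: Proofs

### 1. Two balance laws and the proof of Lemma 2

In this subsection, constants in $O(\cdot)$ depend only on $\Delta_+$. Let $X$ have rows $\sqrt{\eta/B}\,\phi(x_\mu)^{\mathsf T}$ for $\mu$ in the current batch. Put

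$$
r=X(aw-v),\qquad \rho=\|r\|^2,\qquad h=\|X^{\mathsf T}r\|^2,\qquad\omega=\langle r,Xw\rangle .
$$

Then $\rho$ is $2\eta$ times the batch loss. Assumption (A2) gives $\|X\|^2<2$ and $\Delta_-\rho\le h\le\Delta_+\rho$. With primes marking the next step, the update is

$$
w'=w-aX^{\mathsf T}r,\qquad a'=a-\varepsilon\omega .
$$

*Balance laws.* Define

$$
Q=\|w\|^2-(z-b),\qquad P=\langle w,v\rangle-\frac{a^3-a_0^3}{3\varepsilon}.
$$

Both vanish initially. Using $Xv=aXw-r$, we have

$$
\begin{aligned}
\|w'\|^2-\|w\|^2&=-2a\omega+a^2h,& z'-z&=-2a\omega+\varepsilon\omega^2,\\
\langle w'-w,v\rangle&=-a^2\omega+a\rho,& \frac{a'^3-a^3}{3\varepsilon}&=-a^2\omega+\varepsilon\omega^2\,\frac{2a+a'}3 .
\end{aligned}
$$

The terms linear in $\omega$ cancel, leaving

$$
Q'-Q=a^2h-\varepsilon\omega^2,\qquad P'-P=a\rho-\varepsilon\omega^2\,\frac{2a+a'}{3}. \tag{10}
$$

The first identity is the known finite-step balance law [12].

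*A Lyapunov function.* Let

$$
V=\|w-v\|^2+\frac{(a-1)^2(2a+1)}{3\varepsilon}.
$$

Since $(a-1)^2(2a+1)=2a^3-3a^2+1$, the function $V$ differs from $Q-2P$ by a constant. Also $a_0=1+O(\varepsilon M)$, so $V_0\le2M$ when $c_0$ is small.

Suppose $V\le2M$ and $a>0$ at some step. Then

$$
\|w-v\|^2\le2M,\qquad \|w\|^2\le6M,\qquad (a-1)^2\le6\varepsilon M .
$$

It follows that $\rho=O(M)$ and $\omega^2\le12M\rho$. Hence $|a'-a|=O(\varepsilon M)$, and both $a$ and $a'$ equal $1+O(\sqrt{\varepsilon M})$. For small $c_0$ we have $a'>0$, and Eq. (10) gives

$$
V'-V=h-2\rho+O(\sqrt{\varepsilon M})\,\rho\le-(1-\Delta_+/2)\,\rho .
$$

By induction, these bounds hold at every step. Since $V\ge0$,

$$
\sum_k\rho_k=O(M). \tag{11}
$$

*The score.* Equations (10) and (11) give $Q=O(M)$. Hence $z=O(M)$, which improves the gate estimate to $a=1+O(\varepsilon M)$. Moreover,

$$
\frac{a^3-a_0^3}{3\varepsilon}=(z-b)\,\frac{a^2+aa_0+a_0^2}{3(a+a_0)}=\frac{z-b}2+O(\varepsilon M^2).
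$$

Let $W$ and $\mathcal H$ be the sums of $\rho$ and $h$ over the steps taken so far. Summing Eq. (10) gives

$$
z-b=\|w\|^2-\mathcal H+O(\varepsilon M^2),\qquad z-b=2\langle w,v\rangle-2W+O(\varepsilon M^2). \tag{12}
$$

Subtract $s/2$ times the second identity from the first:

$$
(1-s/2)(z-b)=\|w\|^2-s\langle w,v\rangle+(sW-\mathcal H)+O(\varepsilon M^2).
$$

The term $sW-\mathcal H$ is nonnegative for $s=\Delta_+$ and nonpositive for $s=\Delta_-$. This proves Eq. (4).

*Convergence.* Both $w$ and $v$ lie in the span of the training features, so

$$
\mathbb E[\rho\mid\text{past}]=\eta\,\langle aw-v,\mathbf H(aw-v)\rangle\ge\eta\lambda\|aw-v\|^2 .
$$

Together with Eq. (11), this proves Eq. (5), and hence $a_kw_k\to v$ almost surely. The increments of $Q$ are absolutely summable, so $C/a_k^2-a_k^2/\varepsilon$ converges. This expression is continuous and strictly decreasing in $a_k>0$. Therefore the gate and the score converge. ∎

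### 2. Proof of Theorem 1

We know that $\|w\|=O(\sqrt M)$ and $\|w-v\|\le\|aw-v\|+O(\varepsilon M^{3/2})$. On a ball of radius $O(\sqrt M)$, the functions $S_{\Delta_\pm}$ have Lipschitz constant $O(\sqrt M)$. Equations (4) and (6) therefore give a constant $c_2$ such that, at every solo step of every expert,

$$
b_i-D_+C_i-c_2\varepsilon M^2\ \le\ z_i\ \le\ b_i-D_-C_i+c_2\sqrt M\,\|a_iw_i-v_i\|+c_2\varepsilon M^2. \tag{13}
$$

We take $c\ge2c_2$, and large enough to absorb the other constants below.

*Parts (a) and (b).* By Lemma 1 and the lower bound in Eq. (13), the active score is always at least $-\min_j(D_+C_j-b_j)-c_2\varepsilon M^2$. By the upper bound, whenever expert $i$ is active,

$$
c_2\sqrt M\,\|a_iw_i-v_i\|\ge\Gamma_i .
$$

If $\Gamma_i>0$, each step in valley $i$ thus contributes at least $\Gamma_i^2/(c_2^2M)$ to the solo sum $\sum_k\|a_kw_k-v_i\|^2$. Equation (5) gives

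$$
\mathbb EN_i\le \frac{c_1c_2^2M^2}{\eta\lambda_i\Gamma_i^2}.
$$

Such a valley is almost surely not recurrent. Choosing $j$ with $C_j=C_{\min}$ in the inequality $\Gamma_I\le0$ gives Eq. (7).

After a finite time only recurrent valleys are used. Each of them follows its entire solo run, so $a_Iw_I\to v_I$ and the loss tends to zero.

*Part (c).* The first statement follows from (a). For the second, suppose two valleys are recurrent. Each score is then at least the other infinitely often, so their limits agree. When $\Delta_-=\Delta_+$, Eq. (4) shows that the limit for valley $i$ is $b_i-D_-C_i+O(\varepsilon M^2)$. The assumed separation excludes equal limits.

*Part (d).* Suppose SGD freezes in valley $I$, and let $W_i$ be the sum of $\rho$ over the steps spent in valley $i$ before $t_f$. Then $2\tau_f=\sum_iW_i$.

For $i\ne I$, the final score $z_i$ is at most the limit of $z_I$. By Eq. (13), this limit is at most $-D_-C_{\min}+c_2\varepsilon M^2$. The first identity in Eq. (12) gives $z_i\ge-\Delta_+W_i-O(\varepsilon M^2)$. Hence $\Delta_+W_i\ge D_-C_{\min}-e_*$, which proves the lower bound.

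For every $i$, equating the two expressions in Eq. (12) gives

$$
(2-\Delta_+)W_i\le2W_i-\mathcal H_i=C_i-\|w_i-v_i\|^2+O(\varepsilon M^2)\le C_i+e_* .
$$

Summing over $i$ proves the upper bound. ∎

### 3. The limit of slow gates and the proof of Theorem 4

Define the *ideal run* by $\hat w_0=0$, $\hat z_0=b$ and

$$
\hat r=X(\hat w-v),\qquad \hat w'=\hat w-X^{\mathsf T}\hat r,\qquad \hat z'=\hat z-2\langle\hat r,X\hat w\rangle .
$$

For this run, direct expansion gives Eq. (12) with no error term, and $\|\hat w-v\|^2$ decreases by $2\rho-h$ at each step. Thus Eq. (4) holds with no error, and the run is bounded by a deterministic constant. As in Appendix A1, almost surely $\hat w\to v$ and $\hat z$ converges.

**Lemma 3.** *Consider one expert satisfying (A2). Let it be either linear and satisfying (A1), or as in Sec. II G with $\mathbf G$ invertible. Drive its solo run and its ideal run with the same batches. Put $p=\varepsilon$ in the first case and $p=\varepsilon+1/\alpha$ in the second. As $p\to0$ with the data and $b$ fixed, $\sup_k|z_k-\hat z_k|\to0$ in probability. With probability tending to one, the gate stays positive and the solo loss tends to zero.*

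*Proof.* Here constants may depend on everything except $p$ and the step number. Choose $U$ with $\|\hat w_k\|+|\hat z_k|\le U-1$ for all $k$. Let $\sigma$ be the first step at which $\|w_k\|+|z_k|>U$.

Let $R_k\in\mathbb R^n$ be the vector of residuals, and let $\Pi_k$ project onto the coordinates in the batch. For $k<\sigma$, the gate moves by $O(\varepsilon\|R_k\|)$ per step and equals $1+O(\varepsilon)$. On bounded sets the Jacobian of the expert is within $O(p)$ of its initial value. Hence, for $k<\sigma$,

$$
R_{k+1}=\Big(1-\frac\eta B\mathbf G\Pi_k\Big)R_k+O(p\|R_k\|),\qquad
\|w_{k+1}-w_k\|+|z_{k+1}-z_k|=O(\|R_k\|).
$$

In both cases $R_k$ lies in the range of the Gram matrix $\mathbf G$. On that range, $\mathcal N(R)=R^{\mathsf T}\mathbf G^+R$ is a squared norm, where $\mathbf G^+$ is the pseudoinverse. By (A2),

$$
\mathcal N\Big(\big(1-\tfrac\eta B\mathbf G\Pi\big)R\Big)\le \mathcal N(R)-(2-\Delta_+)\frac\eta B\|\Pi R\|^2 ,
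$$

and $\mathbb E\|\Pi R\|^2=(B/n)\|R\|^2$. So there is $\beta<1$ such that $\mathbb E[\|R_k\|;\,k<\sigma]=O(\beta^k)$ for all small $p$.

The distance traveled by $(w,z)$ between step $T$ and step $\sigma$ therefore has mean $O(\beta^T)$. The same bound holds for the ideal run after step $T$. Up to a fixed step $T$ there are finitely many batch sequences, and along each of them the run converges to the ideal run as $p\to0$.

Choose $T$ large and then $p$ small. With probability as close to one as desired, the two runs are then as close as desired up to and including step $\sigma$. This forces $\sigma=\infty$. On that event the gate stays positive, and $\sum_k\|R_k\|<\infty$ almost surely. ∎

*Proof of Theorem 4.* The ideal floors satisfy $b_i-D_+C_i\le\hat m_i\le b_i-D_-C_i$ almost surely. Suppose valley $i$ violates Eq. (7) with $e_*=0$. Then its ideal floor lies a fixed positive distance below that of a flattest valley. By Lemma 3, the true floors have the same order with probability tending to one. Lemma 1 then shows that valley $i$ is not recurrent. Convergence of the loss also follows from Lemma 3.

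The ideal limiting scores have the form $b_i+Z_i$, where the $Z_i$ do not depend on the initial scores. By Fubini's theorem, for almost every $(b_i)$ these limits are almost surely distinct. By Lemma 3, with probability tending to one the true solo scores eventually lie in disjoint intervals. Two valleys cannot then both be recurrent. ∎

### 4. Proof of Theorem 2

By Lemmas 1 and 3, it suffices to prove strict inequalities for the ideal runs.

We use one scalar computation. Suppose a coordinate starts at $0$ and evolves by $w'=w-s(w-v)$. Each update changes the ideal score by $-2s(w-v)w$, so the total contribution of this coordinate is

$$
\zeta=\frac{w^2-swv}{1-s/2}\ \ge\ -\frac{s^2v^2}{2(2-s)}. \tag{14}
$$

If $s\le1$, then $w$ stays between $0$ and $v$, and every increment is nonnegative.

*Part (a).* Work in an eigenbasis of $\eta\mathbf H_1$, with eigenvalues $s_l\le\Lambda$. Let $v_{1,l}$ be the coordinates of $v_1$. Modes with $s_l\le1$ never lower the score. By Eq. (14), each other mode lowers it by at most $s_lv_{1,l}^2/(2-\Lambda)$. Since $\sum_ls_lv_{1,l}^2=\eta\|y\|^2/n$, the ideal floor of valley 1 is strictly above every $b_j$ with $j\neq1$.

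*Part (b).* Take all labels equal to $1$. Give expert 1 orthonormal features, so that $C_1=n$. Give expert 2 the constant feature $1$, so that $C_2=1$. Each step of expert 1 updates one coordinate with $s=\Delta\le1$. Its ideal floor is therefore $b_1>b_2$.

*Part (c).* Keep these labels and expert 1, and let $n$ be large and even. Put $q=\kappa'/n$. Give expert 2 the features $(\sqrt q,\pm\sqrt{1-q})$, with each sign on half of the samples. Then $v_2=(q^{-1/2},0)$ and $C_2=n/\kappa'$.

For expert 1, a sample that has been drawn $k$ times contributes

$$
\zeta(k)=\frac{(1-\Delta)-(2-\Delta)(1-\Delta)^k+(1-\Delta)^{2k}}{1-\Delta/2}
$$

to the ideal score. Draw each sample at the events of an independent rate-one Poisson process $k_\mu(\tau)$. This does not change the law of the floor. Since $0<2-\Delta<1$,

$$
\mathbb E\,\zeta(k_\mu(\tau))=-D_-+\frac{e^{-\Delta(2-\Delta)\tau}-(2-\Delta)e^{-\Delta\tau}}{1-\Delta/2}\ \ge\ -D_- .
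$$

Now write $\zeta(k_\mu(\tau))=\sum_{l\ge1}[\zeta(l)-\zeta(l-1)]\,\mathbf 1\{k_\mu(\tau)\ge l\}$. The coefficients are absolutely summable. The Glivenko–Cantelli theorem, applied to the $l$th event times for each $l$, shows that the average over $\mu$ converges to its mean uniformly in $\tau$. Hence $\hat m_1\ge-D_-n-o(n)$ with probability tending to one.

For expert 2, put $\xi=\hat w-v_2$. With an independent fair sign $\varsigma$ at each step,

$$
\begin{aligned}
\xi_1'&=(1-\Delta q)\,\xi_1-\varsigma\Delta\sqrt{q(1-q)}\,\xi_2,\\
\xi_2'&=(1-\Delta+\Delta q)\,\xi_2-\varsigma\Delta\sqrt{q(1-q)}\,\xi_1 .
\end{aligned}
$$

We always have $\|\xi\|^2\le1/q$, and $|1-\Delta+\Delta q|$ stays bounded away from $1$ as $n\to\infty$. The second line gives $\mathbb E\xi_2^2=O(1)$, uniformly in time and in $n$. The first line then gives

$$
\operatorname{Var}\xi_1'=(1-\Delta q)^2\operatorname{Var}\xi_1+O(q),
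$$

so $\operatorname{Var}\xi_1=O(1)$. After $k$ steps, $\mathbb E\xi_1=-(1-\Delta q)^kq^{-1/2}$.

Choose $k$ with $(1-\Delta q)^k=1-\Delta/2+O(q)$. At this step $\mathbb E\|\hat w-\Delta v_2/2\|^2=O(1)$. The ideal score is

$$
S_\Delta(\hat w)=-D_+C_2+\frac{\|\hat w-\Delta v_2/2\|^2}{1-\Delta/2}.
$$

Since $D_+C_2=(\kappa/\kappa')D_-n$, we obtain $\hat m_2\le-(\kappa/\kappa')D_-n+o(n)$ with probability tending to one.

Because $\kappa>\kappa'$, it follows that $\hat m_2<\hat m_1$ with probability tending to one. Fix a large $n$ and then take $\varepsilon$ small. With probability at least $1-\delta$, valley 2 is not recurrent, so SGD freezes in valley 1. ∎

### 5. Proof of Theorem 3

We use the standard Rademacher bound [24, Theorem 3.3, Lemma 5.7 and Theorem 6.12]. Let $\|\phi(x)\|\le1$, and let the loss take values in $[0,1]$ and be 1-Lipschitz in the prediction. Then, with probability at least $1-\delta'$, every linear predictor with $\|v\|^2\le l$ has expected loss at most its empirical loss plus

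$$
2\sqrt{l/n}+\sqrt{\ln(1/\delta')/(2n)} .
$$

Apply this to each of the $K$ feature maps and each $l\in\{1,\dots,n\}$, with $\delta'=\delta/(Kn)$. By Theorem 1, the limiting predictor of a recurrent valley is $\langle v_I,\phi_I(\cdot)\rangle$. It has zero empirical loss, and $C_I\le C^\star$. If $C_I\le n$, taking $l=\lceil C_I\rceil$ gives Eq. (9). If $C_I>n$, the right side of Eq. (9) exceeds one and the bound is trivial. ∎
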